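# Properly Learning k-Term Monotone Decision Lists: Exact Non-adaptive Query Complexity and ETH-Tight Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of properly learning $k$-term monotone decision lists on $n$ variables, for $2\le k\le n$. Guijarro, Lavín and Raghavan learned this class with $\sum_{i\le 2k}\binom ni$ non-adaptive membership queries in $n^{O(k^3)}$ time. We find a shortest list for the target with $\sum_{i\le k}\binom ni$ non-adaptive membership queries in time $O\big(k^4\sum_{i\le k}\binom ni\big)+k^{O(k^2)}$, which is $O(n^k)$ for fixed $k$. Every deterministic non-adaptive learner must ask each of our queries. With membership and equivalence queries, time $k^{O(k^2)}n^2$ suffices. Assuming the Exponential Time Hypothesis (ETH), the dependence $k^{O(k^2)}$ is optimal up to the constant in the exponent: no deterministic proper learner runs in time $n^{o(k^2)}$, even with both kinds of queries.

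## 1 Introduction

A decision list [Riv87] classifies an assignment by the first of its terms that the assignment satisfies. Guijarro, Lavín and Raghavan [GLR97] studied lists of at most $k$ monotone terms, each of unrestricted length. Their main theorem says that such a list can be properly learned in $n^{O(k^3)}$ time from membership queries on the assignments with at most $2k$ zeroes. They also proved that $\sum_{i=1}^{k-1}\binom ni$ membership queries are needed. The journal version [GLR01] states the same running time, and we know of no later published improvement.

Related classes can be learned with membership and equivalence queries. These include all functions of $O(\log n)$ terms [Kus97, BBBKV00] and exclusive-ors of a constant number of nested monotone DNF formulas [TSM00]; see also [Bsh25]. The hypotheses of those algorithms are not $k$-term lists. This requirement is the real difficulty, because a function may reveal only fragments of the terms of its shortest list, and a proper learner has to put the fragments together.

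In this paper we find the cost of doing so. Let $A_k$ be the set of assignments with at most $k$ zeroes, where $2\le k\le n$. First, we show that a shortest list for the target can be computed from membership queries on $A_k$ in time
$$O(k^4|A_k|)+k^{O(k^2)}.$$
For fixed $k$ this is $O(n^k)$, linear in the number of queries, and for all $k\le n$ it is $n^{O(k^2)}$. Second, every deterministic non-adaptive learner must query all of $A_k$, so $A_k$ is the unique optimal query set. (This optimality is claimed for non-adaptive learners only.) Third, with equivalence queries as well, the class is properly learnable in time $k^{O(k^2)}n^2$. This is polynomial for $k=O(\sqrt{\log n/\log\log n})$.

Finally, we show that the term $k^{O(k^2)}$ is necessary under ETH. For some $\delta>0$, no deterministic proper learner runs in time $n^{\delta k^2}\mathrm{poly}(n)$, even with adaptive membership and equivalence queries. Thus, as a bound valid for all $k$, the exponent $O(k^3)$ of [GLR97] can be lowered to $O(k^2)$ and, under ETH, no further. Under randomized ETH the lower bound also holds for randomized learners and for proper PAC learning with membership queries.

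Section 2 fixes notation. Section 3 proves the structural facts behind the algorithms. Section 4 gives the algorithms and the lower bound on queries, and Section 5 gives the lower bound on time. For the query models, see [Ang88].

## 2 Definitions

Let $V$ be a set of $n$ variables. We identify an assignment with the set $Y\subseteq V$ of its *zeroes*, and we write $Y+v$ for $Y\cup\{v\}$ and $[l]$ for $\{1,\dots,l\}$. The *zone* of a monotone term is the set $Z$ of variables that do not occur in it. The term is true on $Y$ exactly when $Y\subseteq Z$.

A *monotone decision list*, or simply a *list*, is then a sequence of *nodes*
$$\langle Z_1,b_1\rangle,\dots,\langle Z_s,b_s\rangle,\langle Z_{s+1},b_{s+1}\rangle,\qquad Z_{s+1}=V,\quad b_i\in\{0,1\}.$$
The last node is the *default* and $s$ is the *length*. The list is *$k$-term* if $s\le k$. A set $Y$ *reaches* the first node whose zone contains it, and the output of that node is the value of the list on $Y$. Nodes and sets with value 1 are *positive*, and the others are *negative*.

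Given a function $f$, a set $X\subseteq Z$ is *saturated in $Z$* if $f(X+v)\ne f(X)$ for every $v\in Z\setminus X$.

Let $A_l$ be the family of subsets of $V$ with at most $l$ elements, with $A_{-1}$ empty. The map $(Y,v)\mapsto(Y+v,v)$ is at most two-to-one, so
$$n|A_{l-1}|\le 2l\,|A_l|. \tag{1}$$

A learner receives $n$ and $k$, where $2\le k\le n$. It is *proper* if it outputs a $k$-term list, and *non-adaptive* if it chooses all its membership queries before seeing any answer. Time is measured on a unit-cost RAM, and a membership query is written by listing its zeroes. All constants in $O(\cdot)$ are absolute unless $k$ is said to be fixed.

We use the *equivalence test* of [GLR97, Theorem 12]. Given two lists with $p$ and $p'$ nodes, it decides in $O(n(p+p')pp')$ time whether they are equivalent, and it returns a counterexample if they are not.

We use ETH in the form given by the Sparsification Lemma [IPZ01]: there is $c_0>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{c_0m})$. *Randomized ETH* is the same statement for bounded-error algorithms.

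## 3 Some Properties of k-term Lists

We show that the values on $A_k$ quickly yield a list of at most $2^k$ nodes. We then describe a small search space for a shortest list. Both the search and the lower bound on time rest on the following observation.

**Property 1** *Let $X$ reach the node $\langle Z_i,b_i\rangle$ of a list for $f$.*

*(i) A superset of $X$ reaches the same node if it is contained in $Z_i$, and a later node otherwise.*

*(ii) If $X$ is saturated in $Z$, then $Z_i\cap Z=X$. If also $X\ne Z$, the node is not the default.*

**Proof**

No earlier zone contains $X$, which gives (i). If $v\in (Z_i\cap Z)\setminus X$, then $f(X+v)=f(X)$ by (i), so $X$ is not saturated in $Z$. The zone of the default meets $Z$ in all of $Z$. □

In the rest of this section, $f$ is represented by a $k$-term list with zones $Z_i$. Define the *closure* of $S\subseteq V$ by
$$cl(S)=\{v: f(Y+v)=f(Y)\text{ for all }Y\supseteq S\}.$$
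The operator $cl$ is monotone, and $S\subseteq cl(S)$. Adding variables one at a time gives $f(Y\cup cl(S))=f(Y)$ for all $Y\supseteq S$, and hence $cl(cl(S))=cl(S)$. Sets of the form $cl(S)$ are called *closed*.

Let $F(S)=\{i:S\not\subseteq Z_i\}$ be the set of nodes whose terms $S$ falsifies. Then $F(S\cup S')=F(S)\cup F(S')$, and $f(S)$ depends only on $F(S)$.

**Property 2** *There are at most $2^k$ closed sets. The nodes $\langle C,f(C)\rangle$, with $C$ closed, arranged by nondecreasing $|C|$, form a list $M_f$ that represents $f$.*

**Proof**

The set $cl(S)$ depends only on $F(S)$, which takes at most $2^k$ values. The set $V$ is closed and comes last. Every closed superset of $Y$ contains $cl(Y)$. So $Y$ reaches the node of $cl(Y)$, whose output is $f(Y)$. □

Call $S$ *light* if $|S|\le|F(S)|$. The empty set is light, and light sets belong to $A_k$. The next proof refines the device, used in [GLR97, Property 3], of keeping one zero for each falsified term.

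**Property 3** *If $S$ is light and $v\notin cl(S)$, then $S+v$ is light, and $f(Y+v)\ne f(Y)$ for some $Y\in A_{k-1}$ that contains $S$.*

**Proof**

Choose $Y_0\supseteq S$ with $f(Y_0+v)\ne f(Y_0)$. Some node belongs to $F(\{v\})$ but not to $F(Y_0)$, and hence not to $F(S)$. So $S+v$ is light and $|F(Y_0)|\le k-1$.

For each node in $F(Y_0)\setminus F(S)$, add to $S$ one variable of $Y_0$ that falsifies its term. The resulting set $Y$ has $F(Y)=F(Y_0)$, so $f(Y+v)\ne f(Y)$. Moreover, $|Y|\le |S|+|F(Y_0)|-|F(S)|\le k-1$. □

**Property 4** *Given the values of $f$ on $A_k$, the list $M_f$ can be computed in time $O(k^4|A_k|)+2^{O(k^2)}$.*

**Proof**

Store the values in a trie with an array of $n$ pointers at each internal vertex. By (1) this takes $O(k|A_k|)$ time, and a lookup then costs $O(k)$.

Let $S$ be light. By Property 3, if $|S|<k$ we can compute $cl(S)$ with $2n|A_{k-1-|S|}|$ lookups. If $|S|=k$, then $cl(S)=V$, which need not be written out more than once. In both cases $f(cl(S))=f(S)$ is known.

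Begin with $cl(\emptyset)$. Whenever a closed set $C=cl(S)$ is found for the first time, keep its light generator $S$ and compute $cl(S+v)$ for each $v\notin C$. Duplicates are recognized in $O(n)$ time with a binary trie.

Every closed set $C'$ is found. Indeed, $cl(\emptyset)\subseteq C'$. If $C=cl(S)\subsetneq C'$ has been found and $v\in C'\setminus C$, then $C\subsetneq cl(S+v)\subseteq C'$.

We compute one closure with $|S|=0$, at most $n$ with $|S|=1$, and at most $2^kn$ with $|S|\ge2$. The search therefore takes time
$$O\big(kn|A_{k-1}|+kn^2|A_{k-2}|+2^kkn(1+n|A_{k-3}|)\big).$$
If $2^k\le n$, this is $O(k^4|A_k|)$ by (1). Otherwise $|A_k|\le(n+1)^k\le2^{k^2}$, and the time is $2^{O(k^2)}$. □

To shorten the list, we use a greedy walk like the one in Angluin's algorithm for monotone DNF [Ang88]. For $Y\subseteq Z$, compute $grow(Y,Z)$ as follows. Start with $X=Y$. In each pass, examine the variables $v\in Z\setminus X$ in a fixed order, and add $v$ to $X$ if $f(X+v)=f(X)$. Return $X$ after a pass that adds nothing.

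**Property 5** *The set $X=grow(Y,Z)$ contains $Y$, has $f(X)=f(Y)$, and is saturated in $Z$. It is computed with $O(kn)$ evaluations of $f$.*

**Proof**

Only the last assertion needs an argument. The node reached by $X$ can only move forward, so it changes in at most $k$ passes. A pass throughout which $X$ reaches node $i$ ends with $X=Z\cap Z_i$. The next pass then either changes the node or adds nothing. Hence there are at most $2k+2$ passes. □

For a family $\Sigma$ of assignments, put
$$N_\Sigma(Z)=\{grow(Y,Z): Y\in\Sigma,\ Y\subseteq Z,\ f(Y)\ne f(Z)\}.$$
By Property 1, each member equals $Z\cap Z_i$, where $i$ is the non-default node that it reaches. In particular, $|N_\Sigma(Z)|\le k$.

A *$\Sigma$-candidate* is a list
$$\langle U_t,f(U_t)\rangle,\dots,\langle U_1,f(U_1)\rangle,\langle U_0,f(U_0)\rangle,\qquad t\le k,\quad U_0=V,$$
in which each $U_i$ with $i\ge1$ is a union of sets, at most one from each of $N_\Sigma(U_0),\dots,N_\Sigma(U_{i-1})$. Let $H=(k+1)^{1+k(k+1)/2}$.

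**Property 6** *(i) At most $H$ lists occur as $\Sigma$-candidates, over all choices of $\Sigma$ together.*

*(ii) For each $\Sigma$, some $\Sigma$-candidate agrees with $f$ on $\Sigma$ and is no longer than a shortest list for $f$.*

**Proof**

For (i), record $t$ and, for each pair $j<i\le t$, either that $N_\Sigma(U_j)$ contributes nothing to $U_i$, or an index $l\le k$ such that it contributes $U_j\cap Z_l$. This record determines the candidate without reference to $\Sigma$. There are at most $H$ records.

For (ii), let $L=\langle Z_1,b_1\rangle,\dots,\langle Z_{s+1},b_{s+1}\rangle$ be a shortest list for $f$. Only its default has zone $V$, so $f(V)=b_{s+1}$. Retain the index $s+1$, with $Z'_{s+1}=V$. For $i=s,s-1,\dots,1$, collect the sets that reach node $i$ of $L$ and belong to $N_\Sigma(Z'_j)$ for some retained $j>i$. If there are none, discard $i$. Otherwise retain $i$ and let $Z'_i$ be their union.

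Each $j$ contributes at most one set, namely $Z'_j\cap Z_i$. Also $Z'_i\subseteq Z_i$, and $f(Z'_i)=b_i$ by Property 1(i). So the retained nodes $\langle Z'_i,b_i\rangle$, in increasing order of $i$, form a $\Sigma$-candidate $L'$ of length at most $s$.

Suppose that $Y\in\Sigma$ reaches $\langle Z'_j,b_j\rangle$ in $L'$ and that $f(Y)\ne b_j$. Then $X=grow(Y,Z'_j)$ belongs to $N_\Sigma(Z'_j)$. Since $X\subseteq Z_j$ and $f(X)\ne b_j$, the set $X$ reaches some node $i<j$ of $L$. Hence $i$ is retained and $Y\subseteq X\subseteq Z'_i$. This contradicts the choice of $j$. □

## 4 Learning k-term Lists

We first give an algorithm that uses membership and equivalence queries. The non-adaptive algorithm then builds $M_f$ and uses it to answer those queries.

**Algorithm Shortest_list**

1. Set $\Sigma=\emptyset$.
2. Enumerate the $\Sigma$-candidates, evaluating $f$ by membership queries. Let $L$ be a shortest one that agrees with $f$ on $\Sigma$.
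3. Ask an equivalence query with $L$. If the answer is yes, output $L$. Otherwise add the counterexample to $\Sigma$ and return to Step 2.

**Correctness:** By Property 6(ii), Step 2 always finds a list, and that list is no longer than a shortest list for $f$. A rejected list is never proposed again. By Property 6(i), the algorithm stops within $H$ rounds.

**Query Complexity:** There are at most $H$ equivalence queries, and $|\Sigma|\le H$. In one round, the enumeration runs through at most $H$ sequences of choices. Each needs $O(k|\Sigma|)$ calls to $grow$. By Property 5, there are $O(H^3k^2n)$ membership queries in all.

**Time Complexity:** Writing a query takes $O(n)$ time, and testing a candidate on $\Sigma$ takes $O(knH)$ time. The total is $O(H^3k^2n^2)$.

This proves the following.

**Theorem 7** *A shortest list for a $k$-term monotone decision list can be learned deterministically in time $k^{O(k^2)}n^2$, with $k^{O(k^2)}n$ membership queries and $k^{O(k^2)}$ equivalence queries. Every hypothesis is a $k$-term list.*

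We now remove the equivalence queries and the adaptivity.

**Algorithm Learn_from_$A_k$**

1. Query every assignment in $A_k$.
2. Compute $M_f$ as in Property 4.
3. Run Shortest_list. Answer its membership queries by evaluating $M_f$, and its equivalence queries by the equivalence test against $M_f$.

**Correctness:** By Property 2, all answers given in Step 3 are correct. Theorem 7 applies.

**Query Complexity:** The only queries to the target are the $|A_k|$ queries of Step 1, which are fixed in advance.

**Time Complexity:** Steps 1 and 2 take $O(k^4|A_k|)+2^{O(k^2)}$ time. Since $M_f$ has at most $2^k$ nodes, each simulated query costs $2^{O(k)}n$. So Step 3 takes time $\beta n^2$, where $\beta=k^{O(k^2)}$. For $k=2$ this is $O(|A_2|)$. For $k\ge3$ we have $\beta n^2\le n^3+\beta^3$, and $n^3=O(|A_k|)$ by (1).

We have proved our main upper bound.

**Theorem 8** *For $2\le k\le n$, a shortest list for a $k$-term monotone decision list can be learned deterministically with $|A_k|=\sum_{i=0}^k\binom ni$ non-adaptive membership queries in time $O(k^4|A_k|)+k^{O(k^2)}$. This time is $n^{O(k^2)}$, and it is $O(n^k)$ for fixed $k$.*

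A variant of the singleton construction in [GLR97, Theorem 8] shows that no query can be spared.

**Theorem 9** *Every deterministic non-adaptive exact learner for $k$-term monotone decision lists, proper or not, queries all of $A_k$. A randomized non-adaptive exact learner with success probability $2/3$ makes at least $|A_k|/3$ queries in expectation.*

**Proof**

For each $Y\in A_k$ we give two $k$-term lists that differ only on $Y$. For $Y=\emptyset$, take $\langle\emptyset,1\rangle,\langle V,0\rangle$ and the constant 0. For $Y=\{v_1,\dots,v_l\}$ with $1\le l\le k$, take
$$\langle V\setminus\{v_1\},0\rangle,\dots,\langle V\setminus\{v_{l-1}\},0\rangle,\langle Z,1\rangle,\langle V,0\rangle$$
with $Z=Y$ and with $Z=Y\setminus\{v_l\}$. The first list accepts exactly $Y$ and $Y\setminus\{v_l\}$. The second accepts only $Y\setminus\{v_l\}$.

The learner's success probabilities on these two targets add up to at most $1+\Pr[Y\text{ is queried}]$. Both claims follow. □

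## 5 The Time Needed for Proper Learning

We now show that, under ETH, the dependence $k^{O(k^2)}$ in Theorems 7 and 8 is optimal. For this we encode a formula with $\Theta(k^2\log k)$ clauses in the question of whether a function has a $k$-term list.

The function reveals $\Theta(k^2)$ fragments of zones. A short list must distribute them among $\Theta(k)$ negative nodes, and the distribution spells out an assignment to the formula. These nodes are indexed by the points of an affine plane. Positive nodes associated with lines then check the clauses. We pack logarithmically many values into one word and enumerate the multiplicities of the words. These two devices come from the lower bounds of Cygan et al. for graph homomorphism and subgraph isomorphism [CFG+17].

**The constraint graph.** Let $\varphi$ have $m$ clauses of three literals each. Form a bipartite multigraph with a vertex for each clause, a vertex for each variable of $\varphi$, and an edge for each of the $3m$ occurrences of a literal. Vertices take values in $[3]$. The value of a clause selects one of its literals. A variable of $\varphi$ is true if its value is 1, and false otherwise.

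An edge $e=(v,v')$ allows all pairs of values except those for which the clause selects this occurrence and the literal is false. Let $\Gamma_e\subseteq[3]^2$ be the nonempty set of allowed pairs, and fix a surjection $\rho_e:[9]\to\Gamma_e$. The formula is satisfiable exactly when some choice of values is allowed by every edge.

**The layout.** Let $q\ge11$ be the least prime such that $q^4\lambda\ge9m$, where $\lambda=\lfloor\log_9q\rfloor$. By Bertrand's postulate, $q^4\log q=\Theta(m)$.

A *slot* is a triple $(h,j,i)$ consisting of a *point* $h=(x,y)\in\mathbb F_q^2$, a *column* $j\in[q^2]$ and a *position* $i\in[\lambda]$. Put the vertices in distinct slots. Use $(q-1)/2$ of the values of $x$ for clauses and the other values for variables. Each side has at least $q^4\lambda/3\ge3m$ slots, which is enough.

The points of the two ends of an edge have different first coordinates. They therefore lie on exactly one of the $q^2$ non-vertical lines. Split the edges of each line into as few *groups* of at most $q^2\lambda$ edges as possible, and write $\ell(g)$ for the line of group $g$. The number $\gamma$ of groups is at most $q^2+3m/(q^2\lambda)\le2q^2$. Within each group, give the edges distinct *addresses* $(a(e),i(e))\in[q^2]\times[\lambda]$.

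An *inventory* $\tau$ specifies, for each $x\in\mathbb F_q$ and each column $j$, a lexicographically nondecreasing sequence of words $\tau(x,j,z)\in[3]^\lambda$, $z\in[q]$. Since $3^\lambda\le q$, each pair $(x,j)$ admits at most $\binom{2q-1}{q}\le4^q$ sequences. So there are at most $4^{q^4}=2^{O(m/\log m)}$ inventories.

**The variables.** We use the following boolean variables.

- *Data* variables $d(e,v,\sigma)$, for each edge $e$, each end $v$ of $e$ and each $\sigma\in[3]$. They form the set $\Delta$.
- *Tags* $t_{x,j,z}$, for $x\in\mathbb F_q$, $j\in[q^2]$ and $z\in[q]$.
- *Control* variables $o$ and $r$, together with $u_h$ for each point $h$, $\theta_x$ for each $x\in\mathbb F_q$, $w_a$ for $0\le a\le q^2$, and $c_g$ for each group $g$. They form the set $I$.
- One *private* variable for each anchor defined below.

Let $\Delta^{\rm grp}_g$, $\Delta^{\rm adr}_a$ and $\Delta^{\rm col}_j$ consist of the variables $d(e,v,\sigma)$ with $e\in g$, with $a(e)=a$, and with $v$ in column $j$, respectively. For $p\in[9]^\lambda$, let $\Delta^{\rm sel}_p$ consist of two variables for each edge $e=(v,v')$, namely $d(e,v,\sigma)$ and $d(e,v',\sigma')$, where $(\sigma,\sigma')=\rho_e(p_{i(e)})$.

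**The zones.** The *anchors* are the following sets. Each $*$ is a private variable that belongs to that anchor alone.
$$\begin{aligned}
D&=\Delta\cup\{*\}, & P_p&=\Delta^{\rm sel}_p\cup\{r,*\},\\
Q&=\{u_h:\text{all }h\}\cup\{o,*\}, & W_g&=\Delta^{\rm grp}_g\cup\{c_g,r,w_0,*\},\\
G&=I\cup\{*\}, & T_j&=\Delta^{\rm col}_j\cup\{\theta_x,t_{x,j,z}:\text{all }x,z\}\cup\{*\}.
\end{aligned}$$
The other zones are
$$\begin{aligned}
\hat R_g&=\{c_g,r\},\\
\hat S_h&=\{u_h,\theta_x\}\cup\{c_g:h\in\ell(g)\}\qquad\text{for }h=(x,y),\\
E_0&=\{w_0,o,r\}\cup\{c_g:\text{all }g\},\\
E_a&=\{w_a,o,r\}\cup\Delta^{\rm adr}_a\qquad\text{for }a\in[q^2],
\end{aligned}$$
and the *fragments* $B_{x,j,z}$. The fragment $B_{x,j,z}$ consists of $\theta_x$, $t_{x,j,z}$, and all variables $d(e,v,\tau(x,j,z)_i)$ such that $v$ occupies a slot $((x,y),j,i)$ for some $y$ and $i$.

The list $L_\tau$ has the following blocks of nodes, followed by a negative default. The order within a block is arbitrary.

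| Block | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Zones | $D$, all $P_p$, all $\hat R_g$ | all $\hat S_h$ | $Q$ | $E_0,\dots,E_{q^2}$ | all $W_g$ | all $B_{x,j,z}$ | all $T_j$, $G$ |
| Output | 1 | 0 | 1 | 0 | 1 | 0 | 1 |

Let $f_\tau$ be the function of $L_\tau$. Let $k$ be the number of non-default nodes outside block 6, that is,
$$k=3q^2+2\gamma+9^\lambda+4\le8q^2 .$$
The number of variables is $n=18m+q^4+O(q^2)$. Neither $k$ nor $n$ depends on $\tau$, and
$$k\le n=O(m),\qquad k^2\log n=O(m). \tag{2}$$

**Lemma 10** *If $\varphi$ is satisfiable, then $f_\tau$ has a $k$-term list for some inventory $\tau$.*

**Proof**

Let $\chi$ give values to the vertices that are allowed by every edge, and give the value 1 to the empty slots. Each pair $(h,j)$ then carries a word in $[3]^\lambda$. Sorting these words gives an inventory $\tau$ and bijections $\pi_{x,j}:\mathbb F_q\to[q]$ such that $((x,y),j)$ carries the word $\tau(x,j,\pi_{x,j}(y))$. Put
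$$S_{(x,y)}=\hat S_{(x,y)}\cup\bigcup_jB_{x,j,\pi_{x,j}(y)},\qquad R_g=\hat R_g\cup\{d(e,v,\chi(v)):e\in g,\ v\text{ an end of }e\}.$$
Obtain $L$ from $L_\tau$ by replacing each $\hat S_h$ with $S_h$, replacing each $\hat R_g$ with $R_g$, and deleting block 6. The list $L$ has length $k$. We need three facts.

(a) *We have $R_g\subseteq W_g$, and for $a\ge1$ the set $R_g\cap E_a$ lies in some $P_p$.* The inclusion is immediate. The edges $e=(v,v')$ of $g$ with $a(e)=a$ have distinct indices $i(e)$. So we can choose $p$ with $\rho_e(p_{i(e)})=(\chi(v),\chi(v'))$ for all of them.

(b) *The set $S_h\cap W_g$ lies in $R_g$ if $h\in\ell(g)$, and in $D$ otherwise.* If $h\notin\ell(g)$, the intersection contains only data variables. Let $h=(x,y)\in\ell(g)$. The only non-data variable in the intersection is $c_g$. If $d(e,v,\sigma)$ is in the intersection, then $e\in g$, so the point of $v$ lies on $\ell(g)$. That point also has first coordinate $x$. Since the line is non-vertical, the point is $h$, and therefore $\sigma=\chi(v)$.

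(c) *Each $S_h\cap T_j$ is a fragment, and each fragment lies in some $S_h$.* This follows from the definition of $S_h$, because the maps $\pi_{x,j}$ are bijections.

We now compare the two lists on a set $Y$. If $Y\subseteq I$, they agree. Indeed, $R_g\cap I=\hat R_g$ and $S_h\cap I=\hat S_h$, and $Y$ cannot reach block 6 because $B_{x,j,z}\cap I=\{\theta_x\}\subseteq\hat S_{(x,0)}$. If $Y$ contains a private variable, they agree because $Y$ lies in no zone that was changed or deleted. If $Y$ lies in $D$ or in some $P_p$, both lists output 1.

Every remaining $Y$ contains a data variable or a tag. It lies in none of $D$, $P_p$, $\hat R_g$, $\hat S_h$, $Q$, $E_0$, $G$. There are three cases.

- Suppose $Y$ lies in some $R_g$. Then $L$ outputs 1. By (a), $Y$ lies in $W_g$ and in no $E_a$, so $L_\tau$ outputs 1.
- Suppose $Y$ lies in no $R_g$ but in some $S_h$. Then $L$ outputs 0. By (b), $Y$ lies in no $W_g$. By (c), if it lies in some $T_j$, it also lies in a fragment. So it reaches no positive node of $L_\tau$.
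- Suppose $Y$ lies in no $R_g$ and in no $S_h$. By (c) it lies in no fragment, so it reaches the same node in both lists. □

For the converse we use only a few values of $f_\tau$. Each is read off the table by looking at the non-default zones that contain the indicated variables.

(T1) Each anchor is positive and saturated in $V$. No other zone contains its private variable.

(T2) Each $\hat S_h$ and each $E_a\cap I$, $0\le a\le q^2$, is negative and saturated in $G$. For $h=(x,y)$, only $\hat S_h$ and $G$ contain $\{u_h,\theta_x\}$. Only $E_a$ and $G$ contain $\{w_a,o\}$.

(T3) Each $\hat R_g$ is positive and saturated in $E_0$. The zones that contain it are $\hat R_g,E_0,W_g,G$, in this order.

(T4) Each $B_{x,j,z}$ is negative and saturated in $T_j$. Only these two zones contain $t_{x,j,z}$.

(T5) The sets $\{u_h\}$ and $\{w_0\}$ are negative, and $\{o\}$ is positive. They reach $\hat S_h$, $E_0$ and $Q$, respectively.

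(T6) For $d\in\Delta^{\rm grp}_g$, the set $\{c_g,d\}$ is positive. Only $W_g$ contains it.

(T7) For $e=(v,v')$ and $(\sigma,\sigma')\notin\Gamma_e$, the set $\{r,d(e,v,\sigma),d(e,v',\sigma')\}$ is negative. It lies in no $P_p$, and so it reaches $E_{a(e)}$.

Let $\mathcal T_\tau$ consist of the sets whose values are stated in (T1)–(T7), together with the one-variable extensions involved in the saturation claims. This family has $O(n^2)$ members and can be constructed in polynomial time.

**Lemma 11** *If, for some inventory $\tau$, a $k$-term list $L$ agrees with $f_\tau$ on $\mathcal T_\tau$, then $\varphi$ is satisfiable.*

**Proof**

The values and saturation claims in (T1)–(T7) hold for the function of $L$. We name nodes by their zones.

*The nodes.* Apply Property 1(ii) to (T1), (T2) and (T3). It gives the following non-default nodes of $L$:

- a positive node for each anchor, with that anchor as its zone;
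- negative nodes $S'_h$ and $E'_a$ with $S'_h\cap G=\hat S_h$ and $E'_a\cap G=E_a\cap I$;
- positive nodes $R'_g$ with $R'_g\cap E_0=\{c_g,r\}$.

The nodes $S'_h$ and $E'_a$ are reached by subsets of $G$, so they precede $G$. Within each of the three items the nodes are distinct. No $R'_g$ is an anchor, because the anchors containing $c_g$ also contain $w_0$, and $R'_g$ does not. We have found $k$ distinct non-default nodes, so $L$ has no others. In the rest of the proof, only non-default nodes are considered.

*Their order.* We use (T5). The negative set $\{u_h\}$ lies in $Q$, and the only negative node containing it is $S'_h$. So $S'_h$ precedes $Q$. The positive set $\{o\}$ lies in $E'_a$, and the only positive nodes containing it are $Q$ and $G$. Since $G$ follows $E'_a$, the node $Q$ precedes $E'_a$. The negative set $\{w_0\}$ lies in $W_g$, and the only negative node containing it is $E'_0$. So $E'_0$ precedes $W_g$. Altogether,
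$$\text{every }S'_h\text{ precedes every }E'_a,\text{ every }W_g,\text{ and }G. \tag{3}$$

*The values.* Fix $x$ and $j$. By (T4) and Property 1(ii), for each $z$ some negative node meets $T_j$ exactly in $B_{x,j,z}$. That node contains $\theta_x$, so it is $S'_{(x,y)}$ for some $y$. The $q$ fragments have different tags, so they give $q$ different values of $y$. Hence, for every $y$, there is a unique $z$ with $S'_{(x,y)}\cap T_j=B_{x,j,z}$.

Give a vertex $v$ in slot $((x,y),j,i)$ the value $\chi(v)=\tau(x,j,z)_i$, for this $z$. If $h$ is the point of $v$, then $d(e,v,\chi(v))\in S'_h$ for every edge $e$ at $v$.

*The constraints.* Let $e=(v,v')$ belong to group $g$, and put $d=d(e,v,\chi(v))$ and $d'=d(e,v',\chi(v'))$. The point $h$ of $v$ lies on $\ell(g)$, so $\{c_g,d\}\subseteq S'_h$. By (T6), this set reaches a positive node before $S'_h$. The positive nodes containing $c_g$ are $W_g$, $G$ and $R'_g$, and (3) excludes the first two. Thus $d\in R'_g$, and $R'_g$ precedes $S'_h$. In the same way, $d'\in R'_g$.

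Now $\{r,d,d'\}\subseteq R'_g$. The only negative nodes containing $r$ are the $E'_a$, and they follow $R'_g$ by (3). So $L$ outputs 1 on $\{r,d,d'\}$. By (T7), $(\chi(v),\chi(v'))\in\Gamma_e$. This holds for every edge, so $\varphi$ is satisfiable. □

**Theorem 12** *Assume ETH. There is $\delta>0$ such that no deterministic algorithm properly and exactly learns $k$-term monotone decision lists, for all $2\le k\le n$, in time $n^{\delta k^2}\mathrm{poly}(n)$. This holds even if the algorithm may ask adaptive membership queries and equivalence queries with monotone decision lists of any length.*

*Under randomized ETH, the same holds for randomized learners with success probability $2/3$. It also holds for proper distribution-free PAC learners that use membership queries, have confidence $2/3$, and run in time $n^{\delta k^2}\mathrm{poly}(n,1/\varepsilon)$ for error $\varepsilon$.*

**Proof**

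Suppose that a learner has time bound $T=n^{\delta k^2}\mathrm{poly}(n)$. Given $\varphi$, run it for at most $T$ steps on $f_\tau$, for every inventory $\tau$. Answer membership queries by evaluating $L_\tau$, and equivalence queries by the equivalence test. Accept $\varphi$ if some run outputs a $k$-term list that agrees with $f_\tau$ on $\mathcal T_\tau$.

By Lemma 11, an unsatisfiable formula is never accepted, however the learner behaves on targets outside its class. By Lemma 10, a satisfiable formula is accepted, with probability at least $2/3$ if the learner is randomized. For a PAC learner, draw the examples uniformly from $\mathcal T_\tau$ and take $\varepsilon=1/(2|\mathcal T_\tau|)$. A successful hypothesis then makes no error on $\mathcal T_\tau$, and $1/\varepsilon=O(n^2)$.

Each run, including the answers to its queries, takes time $T^2\mathrm{poly}(m)$. By (2), the whole procedure takes time
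$$2^{O(m/\log m)}\cdot 2^{C\delta m}\,\mathrm{poly}(m)$$
for an absolute constant $C$. For $\delta<c_0/C$, this contradicts the hypothesis. □

**Corollary 13** *Under ETH, no deterministic proper learner as in Theorem 12 runs in time $n^{o(k^2)}$, or in time $k^{o(k^2)}n^{O(k)}$. In particular, none runs in time polynomial in $|A_k|$ for all $k\le n$, and the exponent $O(k^2)$ in Theorems 7 and 8 cannot be replaced by $o(k^2)$.*

**Proof**

The instances used above have $k\le n$ and $k\to\infty$ as $m\to\infty$. On them, each of these time bounds is eventually at most $n^{\delta k^2}$, so the same reduction applies. □
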